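\documentclass[12pt]{amsart}
\usepackage{times,amssymb,enumerate}
\parskip=\smallskipamount

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\E}{E}

\title[Permuted products of exponentials]{Sharp criteria for convergence of permuted products of exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\{A_{i,n}\}$ be a triangular array in a complex unital Banach algebra, with row averages tending to $A$. We multiply the exponentials $e^{A_{i,n}/n}$ in a uniformly random order, and ask when the partial products converge uniformly to the path $e^{tA}$. For matrices of a fixed size with $\|A_{i,n}\|\le n$, convergence in probability holds if and only if $\sum_i\|A_{i,n}\|^2=o(n^2)$. For such matrices we also find the exact criterion for complete convergence. In an arbitrary algebra, convergence in probability holds if $R_n\log(2+L^1_n)\to0$, where $R_n$ is the normalized Rademacher average of the row and $L_n^1$ is its mean norm. The order of the logarithmic factor is optimal. We show that the matrix theorem of Anshelevich and Nguyen extends to a Banach algebra exactly when the algebra has nontrivial type. For uniformly bounded arrays, we improve their bound $o(n/\log n)$ on the number of distinct entries to the optimal $o(n)$.
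\end{abstract}

\maketitle

\section{Introduction}

Let $\M$ be a complex Banach algebra with a unit of norm one. Throughout, $\{A_{i,n}:1\le i\le n\}$ is an array in $\M$ such that
\[
A_n=\frac1n\sum_{i=1}^nA_{i,n}\to A.
\]
For a uniformly random permutation $\sigma\in S(n)$, put
\[
\Delta_n=\sup_{0\le t\le1}\Big\|\prod_{i=1}^{[tn]}e^{A_{\sigma(i),n}/n}-e^{tA}\Big\|.
\]
We say that the permuted products converge \emph{in probability} if $P(\Delta_n>\eps)\to0$ for every $\eps>0$, and \emph{completely} if $\sum_nP(\Delta_n>\eps)<\infty$ for every $\eps>0$. Complete convergence implies that $\Delta_n\to0$ almost surely, however the permutations of different rows are coupled. For independent permutations the two statements are equivalent. Write
\[
L^\infty_n=\max_i\norm{A_{i,n}},\qquad L^1_n=\frac1n\sum_i\norm{A_{i,n}},\qquad V_n=\frac1{n^2}\sum_i\norm{A_{i,n}}^2 .
\]

Anshelevich and Nguyen \cite[Theorem 2]{AN} proved that for $d\times d$ matrices, the permuted products converge in probability if
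\begin{equation}\label{Eq:AN1}
(L^1_n)^{4+\delta}e^{3L^1_n}L^\infty_n=o(n)\quad\text{for some }\delta>0,
\end{equation}
and almost surely if also
\begin{equation}\label{Eq:AN2}
(L^1_n)^{3}e^{3L^1_n}L^\infty_n=o(n/\log n).
\end{equation}
They left open whether this is true in every Banach algebra. In that generality they proved almost sure convergence for uniformly bounded arrays whose rows have, up to a small error, $o(n/\log n)$ distinct entries \cite[Theorem 1]{AN}.

We sharpen both theorems and settle the question. Two more quantities are needed. With $\xi_i$ independent uniform signs, let
\begin{gather*}
R_n=\frac1n\Big(\E\Big\|\sum_i\xi_iA_{i,n}\Big\|^2\Big)^{1/2},\\
h_n(\eps)=\inf\Big\{\sum_iq_i^2:\ q\in[0,1]^n,\ \frac1n\sum_iq_i\norm{A_{i,n}}\ge\eps\Big\},
\end{gather*}
where $\inf\emptyset=\infty$. Our criterion for complete convergence is
\begin{equation}\label{Eq:H}
\sum_ne^{-h_n(\eps)}<\infty\quad\text{for every }\eps>0.
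\end{equation}
By the Cauchy--Schwarz inequality, $h_n(\eps)\ge\eps^2/V_n$. So \eqref{Eq:H} holds if $V_n=o(1/\log n)$, and in particular if $L^1_nL^\infty_n=o(n/\log n)$.

The first theorem places no restriction on the algebra, and $L^1_n$ enters it through a logarithm in place of an exponential.

\begin{Thm}\label{Thm:Banach}
The following hold in any $\M$.
\begin{enumerate}[(a)]
\item If $R_n\log(2+L^1_n)\to0$, the permuted products converge in probability.
\item If $(L^1_n)$ is bounded and $L^\infty_n\le n$, they converge in probability if and only if $R_n\to0$.
\item If they converge in probability and \eqref{Eq:H} holds, they converge completely.
\end{enumerate}
\end{Thm}

The logarithm in (a) cannot be replaced by a function of smaller order, and no growth of $L^1_n$ can be allowed in (b).

\begin{Prop}\label{Prop:Sharp}
For any positive sequence $\lambda_n\to\infty$, there is an array in $\mathcal B(\ell^2)$ with $A=0$, $L^\infty_n\le\min(n,\lambda_n)$, $R_n\to0$ and $R_n\log(2+L^1_n)=O(1)$, for which
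\[
\min_{\sigma\in S(n)}\Big\|\prod_{i=1}^ne^{A_{\sigma(i),n}/n}\Big\|\to\infty.
\]
\end{Prop}

For bounded arrays, it is enough to control the dimension spanned by a row.

\begin{Cor}\label{Cor:Dim}
Suppose that $(L^\infty_n)$ is bounded, and that there are subspaces $F_n\subseteq\M$ of dimension $o(n)$ with $\frac1n\sum_i\operatorname{dist}(A_{i,n},F_n)\to0$. Then the permuted products converge completely.
\end{Cor}

Recall that $\M$ has \emph{type} $p\in(1,2]$, with constant $T\ge1$, if
\[
\E\Big\|\sum_i\xi_iv_i\Big\|^p\le T^p\sum_i\norm{v_i}^p
\]
for all finite families $v_i\in\M$. It has \emph{nontrivial type} if it has type $p$ for some such $p$.

\begin{Thm}\label{Thm:Type}
\
\begin{enumerate}[(a)]
\item If $\M$ has type $p\in(1,2]$ and $\sum_i\norm{A_{i,n}}^p=o(n^p)$, the permuted products converge in probability.
\item Suppose that $\M$ does not have nontrivial type, and let $c_n$ be positive integers with $\limsup c_n/n>0$. There is an array with $A=0$, $L^\infty_n\le1$, and at most $c_n$ distinct entries in row $n$, whose permuted products do not converge in probability.
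\item The matrix theorem of \cite{AN}, with hypotheses \eqref{Eq:AN1} and \eqref{Eq:AN2}, is valid in $\M$ if and only if $\M$ has nontrivial type.
\end{enumerate}
\end{Thm}

For matrices, we obtain exact criteria for both modes of convergence.

\begin{Thm}\label{Thm:Main}
Let $\M$ be finite dimensional, for example $\M=M_d(\mathbb C)$, and suppose that $L^\infty_n\le n$.
\begin{enumerate}[(a)]
\item The permuted products converge in probability if and only if $V_n\to0$.
\item They converge completely if and only if \eqref{Eq:H} holds.
\end{enumerate}
Both conditions are sufficient without the assumption $L^\infty_n\le n$.
\end{Thm}

Some bound on $L^\infty_n/n$ is needed for necessity, since scalar entries $\pm2\pi\sqrt{-1}\,n$ do not affect the product.

\begin{Example}
Let row $n$ consist of $k_n$ matrices of norm $L_n\le n$, together with matrices bounded independently of $n$. Convergence in probability holds exactly when $k_n=o((n/L_n)^2)$. For $L_n=o(n)$, condition \eqref{Eq:AN1} allows $k_n$ of order at most $(n/L_n)\log(n/L_n)$. If $k_n$ is bounded and $L_n=o(n)$, then $\liminf h_n(\eps)/n>0$. In that case the convergence is complete, however slowly $V_n$ decays.
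\end{Example}

\begin{Example}
Let all matrices in row $n$ have the same norm $L_n\in[1,n]$. Condition \eqref{Eq:AN1} forces $L_n\le\frac13\log n$ for large $n$, while the exact condition is $L_n=o(\sqrt n)$. Here $h_n(\eps)=\eps^2n/L_n^2$ for $\eps\le1$. So complete convergence holds for $L_n=o(\sqrt{n/\log n})$, and fails for $L_n\sim\sqrt{n/\log n}$.
\end{Example}

In the proofs, we generate the permutation by giving each factor an independent random time. For Theorem~\ref{Thm:Banach}(a), we write the ordering constraints in the expanded product as Fourier integrals. The terms of all degrees are then bounded by powers of one Hilbert--Schmidt norm, which is controlled by $R_n$. Theorem~\ref{Thm:Type}(a) is proved by induction on the number of factors. The upper and lower bounds involving $h_n$ both come from moving a set of factors of small total norm.

\begin{Remark}[Literature review]
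The closest work is \cite{AN}, which extends \cite{AP}. The problem, and the use of consecutive blocks, come from there. For a single sequence with bounded mean norm, convergence of averages implies convergence of products. This is due to Emme and Hubert \cite{EH} for matrices. Komagorov \cite{Kom} recently proved such a statement for operators on any Banach space, with a strong law for i.i.d.\ generators as a consequence. His estimate is also exponential in the mean norm. For bounded $L^1_n$, it gives another route to Theorem~\ref{Thm:Banach}(a).

Concentration for products of independent matrices is studied in \cite{HW,KMS,HNTW}. The variance bounds of \cite{HNTW}, based on uniform smoothness, are the independent counterpart of Proposition~\ref{Prop:Endpoint} below. A bound of order $L^\infty_n/\sqrt n$ at $t=1$ is recorded in \cite{AN} as a consequence of that article. Thus the scale $\sqrt n$ for matrices is not itself new. Randomly permuted unitary product formulas are treated in \cite{COS,CHKT}.

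Several ideas below are classical. Theorem~\ref{Thm:Type}(c) parallels Beck's theorem on the additive strong law \cite{Beck}. The function $h_n$ is a reparametrization of the $K$-functional of $(\ell^1,\ell^2)$, which Montgomery-Smith \cite{MS} used to describe the tails of Rademacher sums. The logarithmic cost of triangular truncation, and the role of the Hilbert matrix, go back to \cite{KP}. See \cite{OZ} for its effect on Gauss--Seidel iterations, which have the form of the products in Proposition~\ref{Prop:Sharp}. Expanding sums over distinct indices by inclusion--exclusion, and estimating diagonal sums with random signs, are devices found for example in \cite{Pis00}.
\end{Remark}

Section~2 contains the results valid in every Banach algebra, and the example showing their sharpness. Section~3 concerns type. In Section~4 we prove the lower bound for matrices, and close with an application to evolution families.

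\section{Banach algebra results}

\begin{Remark}[Setup]
We fix a row and often omit the index $n$. Put
\[
x_i=A_{i,n}/n,\qquad a_i=\norm{x_i},\qquad y_i=e^{x_i}-1 .
\]
Since $e^s-1-s\le\frac34s^2$ on $[0,1]$,
\begin{equation}\label{Eq:y}
\norm{y_i-x_i}\le a_i^2\quad\text{and}\quad a_i/4\le\norm{y_i}\le2a_i\qquad\text{if }a_i\le1.
\end{equation}
Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and discard the null event that two of them coincide. The permutation defined by $U_{\sigma(1)}<\dots<U_{\sigma(n)}$ is uniform. For an interval $I$, let $W_I$ be the product of the $e^{x_i}$ with $U_i\in I$, in increasing order of $U_i$. Set
\begin{gather*}
W(t)=W_{[0,t]},\qquad X(t)=\sum_{U_i\le t}x_i,\qquad Y(t)=\sum_{U_i\le t}y_i,\\
X=X(1),\qquad Y=Y(1),\qquad D_n=\sup_{0\le t\le1}\norm{W(t)-e^{tA}}.
\end{gather*}
Let $\kappa_n$ be the uniform distance between $t$ and the empirical distribution function of the $U_i$. Then
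\[
|D_n-\Delta_n|\le\norm Ae^{\norm A}(\kappa_n+1/n),
\]
and $P(\kappa_n>\eps)\le Ce^{-2n\eps^2}$ by \cite{DKW}. So $D_n$ may replace $\Delta_n$ in both modes of convergence. By the Neumann series,
\begin{equation}\label{Eq:Inverse}
\norm{W(t)^{\pm1}}\le2e^{\norm A}\qquad\text{if }D_n\le\tfrac12e^{-\norm A}.
\end{equation}
The function $h_n$ is nondecreasing, and
\begin{equation}\label{Eq:h}
h_n(\lambda\eps)\le\lambda^2h_n(\eps)\ \text{ for }0<\lambda\le1,\qquad h_n(\eps)\le1\ \text{ if }V_n\ge\eps^2 .
\end{equation}
For the first inequality, rescale $q$. For the second, take $q_i=\eps a_i/V_n$.

We write $\norm Z_p=(\E\norm Z^p)^{1/p}$. We use the standard symmetrization and L\'evy inequalities, each with constant $2$, and the contraction principle, with constant $1$ for real and $2$ for complex coefficients \cite[Lemma 6.3, Proposition 2.3, Theorem 4.4]{LT}.
\end{Remark}

\begin{Prop}\label{Prop:Fourier}
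For each $m\ge1$, there is a probability measure $\nu$ on the unit circle with the following property. For $Z_1,\dots,Z_m\in\M$, put $\hat Z(z)=\sum_bz^bZ_b$ and
\[
\rho=2(1+\log m)\Big(\int\|\hat Z(z)\|^2\,d\nu(z)\Big)^{1/2}.
\]
If $\rho<1$, then
\[
\max_{l\le m}\Big\|\prod_{b=1}^l(1+Z_b)-1\Big\|\le\frac{\rho}{1-\rho}.
\]
\end{Prop}

\begin{proof}
Let $dz$ denote normalized arc length, and let $K(z)=\sum_{r=1}^mz^r$. At the point with argument $2\pi s$, $|s|\le1/2$, we have $|K|\le\min(m,1/(2|s|))$. Hence $\Lambda=\int|K|\,dz\le1+\log m$. Let $\mu=|K|\,dz/\Lambda$. Define $\nu$ as the average of $\mu$ and the law of $z/w$, where $z,w$ are independent with law $\mu$.

If $|b'-b|\le m$, then $1_{b<b'}=\int K(z)z^{b-b'}dz$. Applying this to each inequality in $b_1<\dots<b_k<l+1$ gives
\[
\sum_{b_1<\dots<b_k\le l}Z_{b_1}\cdots Z_{b_k}
=\int\hat Z(z_1)\hat Z\Big(\frac{z_2}{z_1}\Big)\cdots\hat Z\Big(\frac{z_k}{z_{k-1}}\Big)z_k^{-l-1}\prod_{j=1}^kK(z_j)\,dz_j .
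\]
Let $f(z)=\|\hat Z(z)\|$, and let $\Phi$ be the integral operator on $L^2(\mu)$ with kernel $f(z/w)$. The displayed sum has norm at most $\Lambda^k\langle\Phi^{k-1}f,1\rangle_{L^2(\mu)}$. Both $\norm f_{L^2(\mu)}$ and the Hilbert--Schmidt norm of $\Phi$ are at most $\sqrt2\norm f_{L^2(\nu)}$. So this sum has norm at most $\rho^k$. Now sum over $k\ge1$.
\end{proof}

\begin{Lemma}\label{Lemma:Signs}
Suppose that $R=R_n\le1$. Then $\max_ia_i\le R$ and $\norm{Y-A_n}\le R^2$. Moreover, for independent complex random variables $\zeta_i$ with $|\zeta_i|\le1$,
\[
\Big\|\sum_i(\zeta_i-\E\zeta_i)y_i\Big\|_2\le8R.
\]
\end{Lemma}

\begin{proof}
The first claim follows from $x_i=\E[\xi_i\sum_j\xi_jx_j]$. Fix signs $\theta_i$ and $k\ge2$. Let $\xi^{(1)},\dots,\xi^{(k-1)}$ be independent uniform sign vectors. Put $\xi^{(k)}_i=\theta_i\prod_{l<k}\xi^{(l)}_i$, which is again a uniform sign vector. With $G_l=\sum_i\xi^{(l)}_ix_i$, we have
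\[
\sum_i\theta_ix_i^k=\E[G_1\cdots G_k].
\]
By the Cauchy--Schwarz inequality and the independence of $G_1,\dots,G_{k-1}$, this has norm at most $R^k$. Therefore, for all signs $\theta_i$,
\[
\Big\|\sum_i\theta_i(y_i-x_i)\Big\|\le e^R-1-R\le R^2.
\]
This gives the second claim, and also $\norm{\sum_i\xi_iy_i}_2\le2R$. Symmetrization and contraction give the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Banach}(a)]
Write $R=R_n$ and $L=L^1_n$. Rows with $R=0$ vanish and may be ignored, so assume $0<R\le1$. Choose $m=\lceil(2+L)^2/R\rceil$. Then
\[
m\ge2L,\qquad L^2/m\le R,\qquad m\to\infty,\qquad R(1+\log m)\to0 .
\]
Also $Y\to A$, by Lemma~\ref{Lemma:Signs}. For $I_b=((b-1)/m,b/m]$, $1\le b\le m$, put
\[
Y_b=\sum_{U_i\in I_b}y_i,\qquad \ell_b=\sum_{U_i\in I_b}\norm{y_i},\qquad r_b=\prod_{U_i\in I_b}(1+\norm{y_i})-1-\ell_b .
\]
Expanding the product shows that $\norm{W_{I_b}-1-Y_b}\le r_b$. By independence and $\sum_i\norm{y_i}\le2L$,
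\begin{equation}\label{Eq:r}
\E\sum_br_b\le m\big(e^{2L/m}-1-2L/m\big)\le4R.
\end{equation}

Let $g=e^{Y/m}$ and $Z_b=g^{b-1}(W_{I_b}-g)g^{-b}$. Then
\begin{equation}\label{Eq:Telescope}
\prod_{b=1}^l(1+Z_b)=W(l/m)e^{-lY/m}.
\end{equation}
Write $Z_b=Z_b'+Z_b''$, where $Z_b'=g^{b-1}(Y_b-Y/m)g^{-b}$. Since $m\norm{g-1-Y/m}\le4R$, inequality \eqref{Eq:r} gives
\[
\E\sum_b\norm{Z_b''}\le8e^{2\norm Y}R.
\]
To treat $Z'$, expand the two exponentials. For $|z|=1$,
\[
\sum_bz^bZ'_b=\sum_{j,k\ge0}\frac1{j!\,k!}\,Y^j\Big(\sum_i\big(\psi_{jk}(U_i)-\E\psi_{jk}(U_i)\big)y_i\Big)Y^k,
\]
where $\psi_{jk}$ equals $z^b((b-1)/m)^j(-b/m)^k$ on $I_b$. Since $|\psi_{jk}|\le1$, Lemma~\ref{Lemma:Signs} gives $\norm{\sum_bz^bZ'_b}_2\le8e^{2\norm Y}R$ for each $z$. By the triangle inequality in $L^2(\nu)$, Jensen's inequality and Fubini's theorem, the quantity $\rho$ in Proposition~\ref{Prop:Fourier} satisfies
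\[
\E\rho\le32(1+\log m)e^{2\norm Y}R\to0 .
\]
That proposition and \eqref{Eq:Telescope} show that $\max_l\|W(l/m)-e^{lA/m}\|\to0$ in probability.

Finally, for $t\in I_b$ we have $W(t)=W((b-1)/m)Q$ with $\norm{Q-1}\le\ell_b+r_b$. Since $\norm{y_i}\le2R$, we have $\ell_b^2\le2R\ell_b+2r_b$, and so $\ell_b\le2R+\sqrt{2r_b}$. By \eqref{Eq:r}, $\max_b(\ell_b+r_b)\to0$ in probability. Hence $D_n\to0$ in probability.
\end{proof}

\begin{Lemma}\label{Lemma:Jumps}
If $L^\infty_n\le n$ and $D_n\to0$ in probability, then $\max_ia_i\to0$.
\end{Lemma}

\begin{proof}
We have $y_i=W(U_i-)^{-1}(W(U_i)-W(U_i-))$. On the event in \eqref{Eq:Inverse}, it follows that $\max_i\norm{y_i}\le4e^{\norm A}D_n$. The left side is deterministic, so it tends to zero. Now use \eqref{Eq:y}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Banach}(b)]
Sufficiency follows from (a). Conversely, let $D_n\to0$ in probability. Integration by parts gives
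\[
\sum_{U_i\le t}e^{-U_iA}W(U_i-)y_i=e^{-tA}W(t)-1+\int_0^tAe^{-sA}W(s)\,ds .
\]
Since $\|e^{-sA}W(s)-1\|\le e^{\norm A}D_n$ for all $s$,
\[
\norm{Y(t)-tA}\le e^{\norm A}D_n\,(2L^1_n+1+\norm A).
\]
Also $\norm{Y(t)-X(t)}\le L^1_n\max_ia_i\to0$ by Lemma~\ref{Lemma:Jumps}. Thus $2X(1/2)-A_n\to0$ in probability. This variable has the law of $\sum_i\xi_ix_i$, and its norm is at most $L^1_n$. So $R_n\to0$.
\end{proof}

The next lemma controls the effect of moving some of the factors.

\begin{Lemma}\label{Lemma:Perturb}
Let $g_j,g_j'\in\M$ for $1\le j\le k$, and let $r=\sum_j\|g'_j-g_j\|$. Suppose that every product of consecutive $g_j$, including the empty one, has norm at most $M$. Then $\Gamma=g'_1\cdots g'_k-g_1\cdots g_k$ satisfies $\norm\Gamma\le M(e^{Mr}-1)$ and
\[
\Big\|\Gamma-\sum_jg_1\cdots g_{j-1}(g'_j-g_j)g_{j+1}\cdots g_k\Big\|\le M(e^{Mr}-1-Mr).
\]
\end{Lemma}

\begin{proof}
Expand $\prod_j(g_j+(g_j'-g_j))$. The terms containing exactly $l$ differences have total norm at most $M^{l+1}r^l/l!$.
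\end{proof}

We combine it with the following result, \cite[Theorem 4.1.1]{Tal}.

\begin{Prop}[Talagrand's convex distance inequality]\label{Prop:Talagrand}
Let $G$ be a set of positive measure in a product of $n$ probability spaces. Let $d(u,G)$ be the Euclidean distance from $0$ to the convex hull of the vectors $(1_{u_i\ne u'_i})_{i\le n}$, $u'\in G$. Then $\E e^{d(U,G)^2/4}\le1/P(G)$.
\end{Prop}

\begin{proof}[Proof of Theorem~\ref{Thm:Banach}(c)]
Let $M=4e^{2\norm A}$ and $0<\eps\le1/(4M)$. Regard $D_n$ as a function of the vector of times, and let $G=\{D_n\le\eps\}$. For large $n$, $P(G)\ge1/2$.

Suppose that $u$ differs from some $u'\in G$ only on a set $J$ with $\sum_{j\in J}a_j<\eps$. List in increasing order all times occurring in $u$ or $u'$. At each of them, let $g$ be the factor placed there by $u'$, and $g'$ the factor placed there by $u$, an absent factor being $1$. Products of consecutive $g$'s have the form $W(s)^{-1}W(t)$ for the path of $u'$. By \eqref{Eq:Inverse}, they have norm at most $M$. Moreover,
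\[
\sum\norm{g'-g}\le2\sum_{j\in J}\norm{y_j}\le4\eps.
\]
Applying Lemma~\ref{Lemma:Perturb} to each initial segment, we get
\[
D_n(u)\le\eps+M(e^{4M\eps}-1)\le9M^2\eps .
\]
Consequently, if $D_n(u)>9M^2\eps$, every $q$ in the convex hull in Proposition~\ref{Prop:Talagrand} satisfies $\sum_iq_ia_i\ge\eps$. This implies $d(u,G)^2\ge h_n(\eps)$. By \eqref{Eq:h}, for large $n$,
\[
P(D_n>9M^2\eps)\le2e^{-h_n(\eps)/4}\le2e^{-h_n(\eps/2)},
\]
and the right side is summable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Dim}]
Let $B_i$ be a nearest point to $A_{i,n}$ in $F_n$, so that $\norm{B_i}\le2L^\infty_n$. Let $d_n$ be the real dimension of $F_n$. By John's theorem, $F_n$ has a Euclidean norm with $|v|\le\norm v\le\sqrt{d_n}|v|$. Hence
\[
R_n\le2L^\infty_n\sqrt{d_n/n}+\frac1n\sum_i\norm{A_{i,n}-B_i}\to0 .
\]
Since $V_n=O(1/n)$, parts (a) and (c) of Theorem~\ref{Thm:Banach} apply.
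\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Sharp}]
Let $N=\min(n,[\lambda_n])$. For the finitely many $n$ with $N<e^{32}$, use the zero row. Otherwise put $\gamma=4/\log N$. Let $C$ be the $N\times N$ matrix with $C_{jk}=1/(k-j)$ for $j<k$ and zeros elsewhere, and let $H=1+C-C^*$. Hilbert's inequality $\norm{C-C^*}\le\pi$ gives $\norm H\le\sqrt{1+\pi^2}<4$. Also $\norm{Hv}\ge\norm v$ for all $v$, because $H+H^*=2$.

Let $E_j$ be the diagonal matrix units. Since $E_jHE_j=E_j$, we have $e^{\gamma HE_j}=1+rHE_j$, where $r=e^\gamma-1\ge\gamma$. Since $E_jHE_k=E_jCE_k$ for $j<k$,
\[
Q:=\prod_{j=1}^Ne^{\gamma HE_j}=1+rH\sum_{k\ge0}r^kC^k .
\]
Take $k=[\sqrt N/2]$. The sum of the entries of $C^k$ is
\[
\sum_{j_0<\dots<j_k}\ \prod_{l=1}^k\frac1{j_l-j_{l-1}}\ge\frac N3\Big(\frac12\log N\Big)^k,
\]
as we see by keeping the terms with $j_0\le N/2$ and all gaps at most $\sqrt N$. All powers of $C$ have nonnegative entries. Testing on the constant unit vector, we obtain
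\[
\norm{Q-1}\ge r\Big\|\sum_{l\ge0}r^lC^l\Big\|\ge\frac\gamma3\,2^{[\sqrt N/2]}\to\infty .
\]

Next we arrange for this product to occur for every permutation. Split $\{1,\dots,n\}$ into $N$ consecutive groups of sizes $n_j\ge n/(2N)$. For $i$ in group $j$, put $z_i=\gamma HE_j/n_j$, so that $\prod_ie^{z_i}=Q$. Define
\[
x_i=\bigoplus_{\omega\in S(n)}z_{\omega(i)},\qquad A_{i,n}=nx_i,
\]
regarded as finite rank operators on $\ell^2$. For any $\sigma$, the summand $\omega=\sigma^{-1}$ of $\prod_ie^{x_{\sigma(i)}}$ is $Q$.

For any signs $\theta_i$, each summand of $\sum_i\theta_ix_i$ is $\gamma H$ times a diagonal contraction. So $\norm{A_n}$ and $R_n$ are at most $16/\log N$. Finally, $L^1_n\le L^\infty_n\le8\gamma N\le N$.
\end{proof}

\section{Results involving type}

The following is \cite[Theorem 1.1]{IVV}.

\begin{Prop}[Ivanisvili, van Handel, Volberg]
Let $\M$ have type $p$ with constant $T$, and let $f:\{-1,1\}^n\to\M$. Write $\xi^j$ for $\xi$ with its $j$th sign reversed. Then
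\[
\E\norm{f(\xi)-f(-\xi)}^p\le\Big(\frac{\pi T}{\sqrt2}\Big)^p\sum_j\E\norm{f(\xi)-f(\xi^j)}^p .
\]
\end{Prop}

Let $F$ be a measurable $\M$-valued function of $U=(U_1,\dots,U_n)$ with finitely many values. Let $U'$ be an independent copy of $U$, and let $U^j$ be $U$ with $U_j$ replaced by $U'_j$. Apply the proposition with the sign $\xi_i$ selecting either $U_i$ or $U_i'$ as the $i$th argument of $F$. Averaging over $U,U'$ and using Jensen's inequality, we get the Efron--Stein type bound
\begin{equation}\label{Eq:ES}
\norm{F-\E F}_p\le3T\Big(\sum_j\norm{F(U)-F(U^j)}_p^p\Big)^{1/p}.
\end{equation}

\begin{Prop}\label{Prop:Endpoint}
Let $\M$ have type $p\in(1,2]$ with constant $T$. Let $x_1,\dots,x_n\in\M$ have sum $X$, and suppose that $v=T(\sum_i\norm{x_i}^p)^{1/p}\le1/200$. Then for a uniformly random $\sigma$,
\[
\Big\|\prod_{i=1}^ne^{x_{\sigma(i)}}-e^X\Big\|_p\le200\,v\,e^{\norm X}.
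\]
\end{Prop}

\begin{proof}
The product is $F=W(1)$. Note that $\sum_ia_i^2\le v^2$. We first estimate the mean,
\[
\E F=\sum_{k\ge0}\frac1{k!}\sum_{i_1,\dots,i_k\text{ distinct}}y_{i_1}\cdots y_{i_k}.
\]
The indicator that $i_1,\dots,i_k$ are distinct is $\det(1_{i_s=i_t})_{s,t\le k}$. Expand this determinant over $S(k)$. The identity permutation contributes $Y^k$. For any other permutation, the indices are constant along its cycles, and each fixed point produces a factor $Y$ in its position. So the contribution has norm at most the product, over the cycles, of $\norm Y$ for a fixed point and $\sum_i\norm{y_i}^l\le(2v)^l$ for a cycle of length $l\ge2$. The cycle index formula
\[
\sum_{k\ge0}\frac1{k!}\sum_{\omega\in S(k)}\ \prod_{c\text{ cycle of }\omega}s_{|c|}=\exp\sum_{l\ge1}\frac{s_l}l
\]
now gives $\norm{\E F-e^Y}\le e^{\norm Y}(e^{4v^2}-1)$. Since $\norm{Y-X}\le v^2$,
\begin{equation}\label{Eq:Mean}
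\norm{\E F-e^X}\le e^{\norm X}(e^{5v^2}-1)\le ve^{\norm X}.
\end{equation}

We now use induction on $n$, the cases $n\le1$ being trivial. By the induction hypothesis, a uniformly ordered product over a proper subfamily with sum $X'$ has $L^p$ norm at most $2e^{\norm{X'}}$.

Fix $j$ and condition on $U_j,U'_j$. These points cut $[0,1]$ into three intervals, of lengths $t_1,t_2,t_3$. Let $Q_k$ be the ordered product of the $e^{x_i}$, $i\ne j$, whose times lie in the $k$th interval. Let $X_k$ be the sum of the corresponding $x_i$. Then
\[
F(U)-F(U^j)=\pm Q_1(y_jQ_2-Q_2y_j)Q_3 .
\]
Given which indices fall in each interval, the $Q_k$ are independent and uniformly ordered. Hence
\[
\norm{F(U)-F(U^j)}_p\le32a_j\big\|e^{\norm{X_1}+\norm{X_2}+\norm{X_3}}\big\|_p .
\]
We have $\E X_k=t_k(X-x_j)$, so the exponent is at most $\norm X+v+\Theta$, where $\Theta=\sum_k\norm{X_k-\E X_k}$. Symmetrization and the type inequality give $\E\Theta\le6v$. Changing $U_i$ changes $\Theta$ by at most $2a_i$. The bounded differences inequality \cite{McD} therefore gives
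\[
\E e^{p(\Theta-\E\Theta)}\le e^{p^2\sum_i(2a_i)^2/8}\le e^{pv^2}.
\]
Since $e^{7v+v^2}\le2$, we obtain $\norm{F(U)-F(U^j)}_p\le64a_je^{\norm X}$. This bound does not depend on $U_j,U_j'$, so it holds unconditionally. By \eqref{Eq:ES}, $\norm{F-\E F}_p\le192ve^{\norm X}$. Together with \eqref{Eq:Mean}, this completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Type}]
(a) We pass from the endpoint to the whole path by Ottaviani's stopping argument. By assumption, $v_n=T(\sum_ia_i^p)^{1/p}\to0$. Symmetrization, followed by L\'evy's inequality conditionally on $U$, gives
\[
\E\sup_t\norm{X(t)-tA_n}\le4v_n.
\]
Let $\Pi_k=\prod_{i\le k}e^{x_{\sigma(i)}}$ and $X_{>k}=\sum_{i>k}x_{\sigma(i)}$. Since $\kappa_n\to0$ in probability, there are numbers $\eta_n\to0$ such that, with probability $1-o(1)$,
\begin{equation}\label{Eq:Tail}
\norm{X_{>k}-(1-k/n)A}\le\eta_n
\end{equation}
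for all $k$.

Fix $\eps>0$. Let $\Omega_k$ be the event that $k$ is the first index with $\|\Pi_k-e^{kA/n}\|>\eps$, and that \eqref{Eq:Tail} holds for this $k$. It is determined by $\sigma(1),\dots,\sigma(k)$. Given these values, $Q=\Pi_k^{-1}\Pi_n$ is a uniformly ordered product. By Proposition~\ref{Prop:Endpoint}, on $\Omega_k$ we have, with conditional probability at least $1/2$,
\[
\|Q-e^{(1-k/n)A}\|\le\eta_n':=(400v_n+\eta_n)e^{\norm A+\eta_n}.
\]
When this happens and $n$ is large, $\norm{Q^{-1}}\le2e^{\norm A}$, and so
\[
\norm{\Pi_n-e^A}\ge\|(\Pi_k-e^{kA/n})Q\|-e^{\norm A}\eta'_n\ge\tfrac14e^{-\norm A}\eps .
\]
The events $\Omega_k$ are disjoint. Therefore
\[
P\big(\max_k\|\Pi_k-e^{kA/n}\|>\eps\big)\le2P\big(\norm{\Pi_n-e^A}\ge\tfrac14e^{-\norm A}\eps\big)+o(1).
\]
The right side tends to zero by Proposition~\ref{Prop:Endpoint}. Since $\Delta_n$ differs from this maximum by $O(1/n)$, part (a) follows.

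(b) By Pisier's theorem \cite{Pis73} (see also \cite[Chapter 9]{LT}), for each $m$ there are unit vectors $v_1,\dots,v_m\in\M$ with $\|\sum_jt_jv_j\|\ge\frac12\sum_j|t_j|$ for all real $t_j$. Take $m=[(\min(c_n,n)-1)/2]$, and let row $n$ consist of $\pm v_1,\dots,\pm v_m$ and zeros. Then $A_n=0$, while $R_n\ge m/(2n)$ does not tend to zero. Apply Theorem~\ref{Thm:Banach}(b).

(c) The array in (b) satisfies \eqref{Eq:AN1} and \eqref{Eq:AN2}, so nontrivial type is necessary. Conversely, let $\M$ have type $p>1$. We have
\[
\sum_ia_i^p\le\min\big((L^1_n)^p,\ L^1_n(L^\infty_n/n)^{p-1}\big).
\]
For each $\eta>0$ there is a constant $C_\eta$ with $s^{1/(p-1)}\le C_\eta s^{4+\delta}e^{3s}$ for $s\ge\eta$. So \eqref{Eq:AN1} implies $\limsup_n\sum_ia_i^p\le\eta^p$ for every $\eta$, and (a) applies. Next, $h_n(\eps)=\infty$ if $L^1_n<\eps$, and otherwise
\[
h_n(\eps)\ge\frac{\eps^2n}{L^1_nL^\infty_n}\ge\frac{\eps^4n}{(L^1_n)^3L^\infty_n}.
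\]
Thus \eqref{Eq:AN2} implies \eqref{Eq:H}, and Theorem~\ref{Thm:Banach}(c) gives complete convergence.
\end{proof}

\section{Matrix algebra results}

It remains to bound the probability of a deviation from below. We do so by moving a random set of factors toward the beginning of the product, and estimating the resulting change of measure.

\begin{Lemma}\label{Lemma:Lower}
Let $\M$ be finite dimensional, let $L^\infty_n\le n$, and suppose that $D_n\to0$ in probability. There is $c>0$, depending only on $\M$ and $\norm A$, such that for each sufficiently small $\eps>0$ and all large $n$,
\[
P(D_n\ge c\eps)\ge\tfrac14e^{-h_n(\eps)}.
\]
\end{Lemma}

\begin{proof}
By compactness of the unit sphere, there are real-linear functionals $\phi_1,\dots,\phi_N:\M\to\mathbb R$ of norm one with $\max_l\phi_l(x)\ge\norm x/2$ for all $x$. Fix $\tau\in(0,1/2]$ with $e^{\tau\norm A}\le1.01$. Put $\eta=\sqrt\tau\,\eps/N$, and assume that $\eta\le1/80$.

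We may suppose that $h_n(\eps)<\infty$. Take a minimizing vector $q$. For some $\phi$ among the $\phi_l$, the indices with $\phi(x_i)\ge a_i/2$ contribute at least $\eps/N$ to $\sum_iq_ia_i$. Set the other coordinates to zero, and multiply by a suitable number not exceeding $\sqrt\tau$. This produces $q\in[0,1]^n$ with
\[
\sum_iq_ia_i=\eta,\qquad\sum_iq_i^2\le\tau h_n(\eps),\qquad\phi(x_i)\ge a_i/2\ \text{ whenever }q_i>0 .
\]

Define new times $\tilde U_i$, independently for each $i$, as follows. If $U_i>\tau$, then with probability $q_i$ replace it by a uniform point of $(0,\tau)$. In all other cases keep $U_i$. Let $J$ be the set of replaced indices, and $Z=\sum_{j\in J}a_j$. Then $\E Z=(1-\tau)\eta$, and $\operatorname{Var}Z\le\eta\max_ia_i\to0$ by Lemma~\ref{Lemma:Jumps}. So for large $n$, with probability at least $1/2$,
\begin{equation}\label{Eq:Good}
\eta/3\le Z\le2\eta\quad\text{and}\quad D_n(U)\le\eta/48 .
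\end{equation}

Assume \eqref{Eq:Good}. Then $\norm{W(s)-1}\le0.02$ for $s\le\tau$, so every product of consecutive factors of $W(\tau)$ is within $0.05$ of $1$. The new product $\tilde W(\tau)$ is obtained from $W(\tau)$ by inserting the factors $1+y_j$, $j\in J$. Apply Lemma~\ref{Lemma:Perturb}, with $g=1$ at the places of insertion, $M=1.05$, and $r\le2Z\le1/20$. The remainder there is at most $5Z^2$. The first order term corresponding to $j$ differs from $x_j$ by at most
\[
(1.05^2-1)\norm{y_j}+a_j^2\le a_j/4
\]
for large $n$. Applying $\phi$, we find
\[
\|\tilde W(\tau)-W(\tau)\|\ge Z/4-5Z^2\ge Z/8\ge\eta/24 .
\]
Hence $P(D_n(\tilde U)\ge\eta/48)\ge1/2$.

The density of $\tilde U_i$ equals $1+q_i(1-\tau)/\tau$ on $(0,\tau)$, and $1-q_i$ on $(\tau,1)$. The integral of its square is $1+q_i^2(1-\tau)/\tau\le e^{q_i^2/\tau}$. So the square of the joint density has integral at most $e^{h_n(\eps)}$. By the Cauchy--Schwarz inequality,
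\[
\tfrac14\le P(D_n(\tilde U)\ge\eta/48)^2\le e^{h_n(\eps)}P(D_n(U)\ge\eta/48).
\]
This proves the lemma with $c=\sqrt\tau/(48N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
A finite dimensional space has type $2$. So $V_n\to0$ implies convergence in probability, by Theorem~\ref{Thm:Type}(a). If \eqref{Eq:H} holds, then $h_n(\eps)\to\infty$ for every $\eps$, and $V_n\to0$ by \eqref{Eq:h}. Theorem~\ref{Thm:Banach}(c) then gives complete convergence. Neither step uses $L^\infty_n\le n$.

Conversely, suppose that the permuted products converge in probability. By Lemma~\ref{Lemma:Lower}, $h_n(\eps)\to\infty$ for all small $\eps$, and so $V_n\to0$ by \eqref{Eq:h}. If they converge completely, the same lemma gives $\sum_ne^{-h_n(\eps)}<\infty$ for small $\eps$. Since $h_n$ is nondecreasing, \eqref{Eq:H} follows.
\end{proof}

Our last example extends the permuted evolution families of \cite{AN} from Riemann integrable matrix functions to integrable functions with values in any $\M$.

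\begin{Example}
Let $B:[0,1]\to\M$ be Bochner integrable, and let $A_{i,n}=n\int_{(i-1)/n}^{i/n}B(x)\,dx$. Then $L^1_n\le\norm B_{L^1}$. As a function of $B$, the quantity $R_n$ is a seminorm bounded by $\norm B_{L^1}$. It is $O(n^{-1/2})$ for each simple function, so $R_n\to0$ for every $B$. By Theorem~\ref{Thm:Banach}(a),
\[
\prod_{i=[sn]+1}^{[tn]}e^{A_{\sigma(i),n}/n}\to\exp\Big((t-s)\int_0^1B(x)\,dx\Big)
\]
in probability, uniformly in $0\le s\le t\le1$. If $B\in L^r$ for some $r>1$, H\"older's inequality gives $V_n\le\norm B_{L^1}\norm B_{L^r}n^{-1+1/r}$, and the convergence is complete.
\end{Example}

\end{document}
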